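# Neural Assortment Optimization without the Mean-field Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural Assortment Optimization (NAO) searches for a revenue-maximizing assortment by moving $M$ interacting particles over a continuous extension of the revenue function. Yang et al. bound its optimality gap by an exponentially decaying term, an $O(1/M)$ particle error, and a regularization bias, for sufficiently large $M$. Their proof compares the particles with a mean-field limit, as does the shortest general argument we know. We give a proof that compares them directly with the optimal assortment. Its key step is an elementary inequality for the soft minimum: the gains from moving single particles to the optimum add up to at least the whole optimality gap. The proof uses no mean-field minimizer, no calculus on measures, and no transport inequality. It recovers the full theorem, holds for every $M\ge1$, and removes the $O(1/M)$ term.

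## 1 Introduction

In assortment optimization, a seller chooses which products to offer so as to maximize expected revenue under a model of customer choice. The NAO method of Yang et al. [14] needs only an oracle for this revenue. It extends the objective to the unit cube, runs noisy subgradient descent on the soft minimum of $M$ particles, and rounds the result. The main theorem of [14] states that, with noise level $\tau$ and weight decay $\lambda$, the continuous-time dynamics satisfies

$$
\mathrm{Gap}_T\le e^{-\tilde\kappa T}\Delta_0+O(1/M)+O\big(\tau\log(1/\tau)+\lambda\big)\tag{1}
$$

for sufficiently large $M$. Here $\Delta_0$ depends on the initialization, and the rate $\tilde\kappa>0$ is uniform in $M$.

The difficulty is this uniformity. The potential of the particle system varies by an amount of order $M$, so a direct perturbation argument gives a rate exponentially small in $M$. Existing arguments avoid this loss by showing that the particles nearly minimize a convex functional of probability measures. The minimum of that functional must then be compared with the optimal revenue.

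This paper shows that the intermediate problem can be dropped. Our argument has three stages, *"replace–sum–dissipate"*. The first stage bounds the gain from replacing one particle by a point near the optimal assortment. The second sums a one-particle entropy inequality over the population. The third integrates the result in time. Only the first stage uses the form of the soft minimum, and it rests on Weierstrass's product inequalities.

### Literature Review

**Mean-field Langevin dynamics.** The proof in [14] adapts Chen et al. [3]. From [3] we take the plan of applying a log-Sobolev inequality to one particle at a time and summing the conditional entropies. The closest work, and the simplest general argument we know, is that of Nitanda et al. [11]. They carry out this plan with the exact conditional Gibbs laws, and we follow that choice. Their theorem assumes a Lipschitz drift on Euclidean space. To obtain (1) from it, one must extend it to a discontinuous drift with reflection and add a bias estimate. The three routes compare as follows.

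| | Yang et al. [14] | Via [11] | This paper |
|---|---|---|---|
| Particles are compared with | mean-field minimizer | mean-field minimizer | optimal assortment |
| First variations and convexity over measures | needed | needed | not needed |
| Finite-particle error estimate | Wasserstein, Talagrand and Poincaré bounds | Bregman divergence bound | not needed |
| $O(1/M)$ term | present | present | absent |

The results of [3, 11] cover general convex energies and also give propagation of chaos, which (1) does not require and we do not prove. Log-Sobolev inequalities uniform in $M$ are obtained by longer arguments in [5, 13]. Guillin et al. [7] sum one-particle inequalities in a similar way for Coulomb gases.

**Global and combinatorial optimization.** Our replacement inequality resembles the inequality behind the greedy algorithm for submodular maximization [10]. Restricting a partition function to a neighborhood of a minimizer is standard [12], and a version of this step appears in [14, Proposition 8]. Agazzi et al. [1] study transition times for particles driven by a different soft minimum. What is new here is Lemma 1 and its use in place of the mean-field comparison.

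## 2 Assortment Optimization

We use the setting of [14]. Each assortment $S\subseteq[n]$ has expected revenue $r(S)\in[0,\bar r]$, with $r(\varnothing)=0$. Let $S^\star$ be an optimal assortment, and put $r^\star:=r(S^\star)$ and $f:=-r$. The Lovász extension [9] of $f$ to $\mathcal X:=[0,1]^n$ is

$$
\phi(x):=\int_0^1 f\big(\{i:x_i\ge u\}\big)\,du. \tag{2}
$$

It takes values in $[\phi^\star,0]$, where $\phi^\star:=-r^\star=\phi(\mathbf 1_{S^\star})$. It is Lipschitz, because the level sets of $x$ and $y$ differ only for a set of thresholds of measure at most $\|x-y\|_1$.

For a population $\mathbf x=(x^1,\dots,x^M)\in\mathcal X^M$ and a parameter $\beta>0$, define the particle loss and the potential by

$$
L(\mathbf x):=-\frac1\beta\log\Big(\frac1M\sum_{m=1}^M e^{-\beta\phi(x^m)}\Big),\qquad
U(\mathbf x):=ML(\mathbf x)+\frac\lambda2\|\mathbf x\|^2 .
$$

The main text of [14] takes $\beta=1$. The particles follow

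$$
dX_t^m=-\big(Mw^m(\mathbf X_t)\,g(X^m_t)+\lambda X^m_t\big)\,dt+\sqrt{2\tau}\,dW^m_t+dR^m_t . \tag{3}
$$

Here the weights $w^m(\mathbf x)\propto e^{-\beta\phi(x^m)}$ sum to one, $g$ is a measurable selection of generalized subgradients of $\phi$, the $W^m$ are independent Brownian motions, and $R^m$ is normal reflection on $\partial\mathcal X$. The drift is bounded and equals $-\nabla U$ almost everywhere. Girsanov's theorem gives a weak solution, unique in law. We write $\rho_t$ for the law of $\mathbf X_t$ and for its density.

The quantity to be bounded is

$$
\mathrm{Gap}_T:=\mathbb E[L(\mathbf X_T)]-\phi^\star .
$$

NAO returns an assortment $\widehat S$ at least as good as every level set of every terminal particle. By (2), $f(\widehat S)\le\min_m\phi(X^m_T)\le L(\mathbf X_T)$, so $r^\star-\mathbb E[r(\widehat S)]\le\mathrm{Gap}_T$.

## 3 Our Argument

We track the free energy per particle,

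$$
F(\rho):=\frac1M\int_{\mathcal X^M}\big(U+\tau\log\rho\big)\,\rho\,d\mathbf x ,
$$

with $F=+\infty$ for laws without a density. The cube has volume one, so $\int\rho\log\rho\ge0$ and

$$
\mathrm{Gap}_T\le F(\rho_T)-\phi^\star. \tag{4}
$$

Three constants will appear, none of which depends on $M$:

$$
B:=n\tau\Big(1+\log\Big(1+\frac{4r^\star}{n\tau}\Big)\Big)+\frac{\lambda n}2,\qquad
D:=\frac{e^{\beta r^\star}-1}{\beta}+\frac{\lambda n}2,\qquad
\kappa:=4\tau e^{-D/\tau}. \tag{5}
$$

### 3.1 Replacing One Particle

Let $\mathbf x^{m\leftarrow y}$ denote $\mathbf x$ with its $m$-th particle replaced by $y$. When $y$ is nearly optimal, the $M$ possible replacements together recover nearly the whole gap.

**Lemma 1 (Replacement inequality).** *For all $\mathbf x\in\mathcal X^M$ and $y\in\mathcal X$,*

$$
\sum_{m=1}^M\big[L(\mathbf x)-L(\mathbf x^{m\leftarrow y})\big]\ \ge\ L(\mathbf x)-\phi^\star-2\big(\phi(y)-\phi^\star\big). \tag{6}
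$$

*Moreover, $U(\mathbf x)-U(\mathbf x^{m\leftarrow y})\le D$ for each $m$.*

*Proof.* Put $a_m:=e^{-\beta(\phi(x^m)-\phi^\star)}$ and $b:=e^{-\beta(\phi(y)-\phi^\star)}$. These numbers lie in $[e^{-\beta r^\star},1]$. With $A:=\sum_m a_m$ and $u_m:=(b-a_m)/A$, the definition of $L$ gives

$$
e^{\beta[L(\mathbf x)-L(\mathbf x^{m\leftarrow y})]}=1+u_m,\qquad e^{\beta[L(\mathbf x)-\phi^\star]}=M/A .
$$

The positive parts of the $u_m$ satisfy $1+\sum u_m^+\ge1+\sum u_m=Mb/A$. The negative parts satisfy $\sum u_m^-\le1-b$, because $a_m-b\le(1-b)a_m$. Weierstrass's product inequalities now give

$$
\prod_m(1+u_m)=\prod_m(1+u_m^+)\prod_m(1-u_m^-)\ \ge\ \Big(1+\sum_m u_m^+\Big)\Big(1-\sum_m u_m^-\Big)\ \ge\ \frac MA\,b^2 .
$$

Taking logarithms proves (6).

For the second claim, $M\log(1+u_m)\le Mu_m\le e^{\beta r^\star}-1$, and the quadratic part of $U$ changes by at most $\lambda n/2$. □

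At noise level $\tau$, the gain available to particle $m$ is measured by

$$
G_m(\mathbf x):=U(\mathbf x)+\tau\log\int_{\mathcal X}e^{-U(\mathbf x^{m\leftarrow y})/\tau}\,dy .
$$

**Proposition 1 (Total gain).** *For every $\mathbf x\in\mathcal X^M$,*

$$
\sum_{m=1}^M G_m(\mathbf x)\ge U(\mathbf x)-M(\phi^\star+B).
$$

*Proof.* Let $\varepsilon:=n\tau/(n\tau+4r^\star)$ and $Q:=\{y\in\mathcal X:\|y-\mathbf 1_{S^\star}\|_\infty\le\varepsilon\}$, a cube of volume $\varepsilon^n$. For $y\in Q$, every threshold with $\varepsilon<u\le1-\varepsilon$ selects $S^\star$ in (2). Hence

$$
\phi(y)-\phi^\star\le2\varepsilon r^\star\qquad(y\in Q). \tag{7}
$$

Let $Y$ be uniform on $Q$. Restricting the integral in $G_m$ to $Q$ and applying Jensen's inequality gives

$$
G_m(\mathbf x)\ge\mathbb E\big[U(\mathbf x)-U(\mathbf x^{m\leftarrow Y})\big]-n\tau\log(1/\varepsilon).
$$

Sum over $m$ and use (6), (7) and $\|Y\|^2\le n$:

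$$
\sum_m G_m(\mathbf x)\ge U(\mathbf x)-M\Big(\phi^\star+4\varepsilon r^\star+\frac{\lambda n}2+n\tau\log\frac1\varepsilon\Big).
$$

The claim follows because $4\varepsilon r^\star\le n\tau$. □

### 3.2 Summing over Particles

Call a function *admissible* if it lies between two positive constants. For a finite measure $\mu$, let $\mathrm{Ent}_\mu(h):=\int h\log(h/\bar h)\,d\mu$, where $\bar h$ is the $\mu$-average of $h$. We omit $\mu$ when it is Lebesgue measure on a unit cube. When the coordinates are divided into blocks, $\mathrm{Ent}_m$ denotes the Lebesgue entropy in block $m$ with the other blocks held fixed. As usual, $H^1$ is the Sobolev space of square-integrable functions with square-integrable gradient.

We need two classical facts: subadditivity of entropy [2, Chapter 4], and the log-Sobolev inequality on the cube with the Holley–Stroock perturbation [8]. Appendix A.1 proves both in a few lines.

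**Lemma 2 (Classical entropy inequalities).** *Let $h$ be admissible on a unit cube.*

1. *For any division of the coordinates into blocks, $\mathrm{Ent}(h)\le\sum_m\int\mathrm{Ent}_m(h)$.*
2. *If $h\in H^1$ and $d\mu=e^{-V/\tau}dy$ with $\sup V-\inf V\le D$, then*
$$\mathrm{Ent}_\mu(h)\le\tfrac14e^{D/\tau}\int\|\nabla\log h\|^2\,h\,d\mu .$$

Together with Proposition 1, these show that a large free energy forces a large Fisher information.

**Proposition 2 (Free-energy inequality).** *Let $\rho=he^{-U/\tau}$ be a probability density on $\mathcal X^M$, with $h\in H^1$ admissible. Then*

$$
\kappa\big(F(\rho)-\phi^\star-B\big)\le\frac{\tau^2}{M}\int\|\nabla\log h\|^2\rho\,d\mathbf x .
$$

*Proof.* Fix all particles except the $m$-th, and let $d\mu=e^{-U/\tau}dx^m$. Substituting $\log h=\log\rho+U/\tau$ in the definition of $\mathrm{Ent}_\mu$ gives the identity below. The inequality is Lemma 2(2), which applies by the second claim of Lemma 1:

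$$
\mathrm{Ent}_m(\rho)+\frac1\tau\int G_m\,\rho\,dx^m=\mathrm{Ent}_\mu(h)\le\frac\tau\kappa\int\|\nabla_{x^m}\log h\|^2\rho\,dx^m .
$$

This holds for almost every position of the other particles. Integrate over those positions and sum over $m$. By Lemma 2(1) and Proposition 1, the resulting left side is at least

$$
\int\rho\log\rho\,d\mathbf x+\frac1\tau\int\big(U-M(\phi^\star+B)\big)\rho\,d\mathbf x=\frac M\tau\big(F(\rho)-\phi^\star-B\big).
$$

Multiplying by $\kappa\tau/M$ completes the proof. □

### 3.3 Dissipation

The right side of Proposition 2 is the rate at which the free energy decreases. This is the standard dissipation identity for a reversible diffusion. Appendix A.2 verifies it for the discontinuous drift and reflecting boundary in (3).

**Lemma 3 (Dissipation identity).** *Let $\rho_0$ be admissible. Then $t\mapsto F(\rho_t)$ is continuous on $[0,\infty)$. For $t>0$, the function $h_t:=\rho_te^{U/\tau}$ is admissible, belongs to $H^1$, and satisfies*

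$$
\frac{d}{dt}F(\rho_t)=-\frac{\tau^2}M\int\|\nabla\log h_t\|^2\rho_t\,d\mathbf x .
$$

## 4 Performance Guarantees

### 4.1 Global Convergence

**Theorem 1.** *Let $M\ge1$, $\beta,\tau>0$ and $\lambda\ge0$, and let $B$ and $\kappa$ be as in (5). For any initial law $\rho_0$, put $\Delta:=F(\rho_0)-\phi^\star-B$. Then, for all $T\ge0$,*

$$
r^\star-\mathbb E[r(\widehat S)]\ \le\ \mathrm{Gap}_T\ \le\ \underbrace{e^{-\kappa T}\Delta}_{\text{initialization}}+\underbrace{B}_{\text{bias}} . \tag{8}
$$

*Proof.* If $\rho_0$ is admissible, Lemma 3 and Proposition 2 give

$$
\frac d{dt}F(\rho_t)\le-\kappa\big(F(\rho_t)-\phi^\star-B\big).
$$

Grönwall's inequality and (4) yield (8).

For general $\rho_0$ we may assume $F(\rho_0)<\infty$. Truncate its density to $[1/k,k]$ and normalize. By dominated convergence, these densities converge to $\rho_0$ in $L^1$, and their free energies converge to $F(\rho_0)$. Since $\mathrm{Gap}_T$ is the integral of a bounded function against the initial law, (8) passes to the limit. □

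The two terms have the following sizes.

- The first decays at a rate that does not depend on $M$. For the uniform initialization used by NAO, $F(\rho_0)\le\lambda n/6\le B$, so this term is at most $\bar r e^{-\kappa T}$.
- The second is $O(n\tau\log(1/\tau))+\lambda n/2$ as $\tau\to0$. It depends on neither $M$ nor $\beta$.

### 4.2 Comparison with the Original Guarantee

Theorem 1 implies (1), with no restriction on $M$ and no $O(1/M)$ term. It also implies the explicit version of (1) in [14, Theorem 3]. Appendix B checks that $\Delta$ is at most the constant $\Delta_0$ used there, and that nothing is lost in the order of the bias or in the rate of the main theorem.

Like the original theorem, Theorem 1 concerns the continuous-time dynamics for the unconstrained problem. A remark in [14] carries the guarantee over to capacity constraints, on the ground that the rolling-window extension $\phi_K$ defined there is Lipschitz. However, $\phi_K$ can be discontinuous. For $n=2$ and $K=1$, its limits at $(s,s)$ from the two sides of the diagonal are $sf(\{1\})$ and $sf(\{2\})$. We therefore make no claim about that variant.

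## 5 Conclusion

The convergence theorem for NAO follows from one product inequality for the soft minimum and classical facts about entropy. The population threshold and the $O(1/M)$ term in (1) are both artifacts of the mean-field comparison. Our bound does not improve as $M$ grows, so explaining the benefit of larger populations observed in [14] will require a different estimate.

## A Detailed Proofs

The two lemmas proved here are standard and do not use the form of the interaction. We include their proofs to keep the paper self-contained.

### A.1 Classical Entropy Inequalities (Proof of Lemma 2)

*Part 1.* Let $h_m$ be $h$ integrated over the first $m$ blocks, with $h_0=h$, and put $q_m:=h_{m-1}/h_m$. Telescoping gives $\mathrm{Ent}(h)=\sum_m\int h\log q_m$. Each $q_m$ integrates to one over block $m$. With $c:=\int h\,dx^m$, the inequality $\log z\le z-1$ gives

$$
\int h\log q_m\,dx^m-\mathrm{Ent}_m(h)=\int h\log\frac{c\,q_m}{h}\,dx^m\le\int(c\,q_m-h)\,dx^m=0 .
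$$

Integrate over the other blocks and sum over $m$.

*Part 2.* On the interval $[0,1]$, normalize so that $\int h=1$. Then

$$
\mathrm{Ent}(h)\le\int h(h-1)=\mathrm{Var}(h)\le\frac{(\max h-\min h)^2}4\le\frac14\Big(\int|h'|\Big)^2\le\frac14\int\frac{(h')^2}h ,
$$

where the last step is Cauchy–Schwarz. Both ends are homogeneous of degree one, so the normalization can be dropped. Part 1 with one-coordinate blocks then gives $\mathrm{Ent}(h)\le\frac14\int\|\nabla h\|^2/h$ on any unit cube.

Finally, $\mathrm{Ent}_\mu(h)=\min_{c>0}\int\big(h\log(h/c)-h+c\big)\,d\mu$, and this integrand is nonnegative. Therefore

$$
\mathrm{Ent}_\mu(h)\le e^{-\inf V/\tau}\,\mathrm{Ent}(h)\le\tfrac14e^{(\sup V-\inf V)/\tau}\int\frac{\|\nabla h\|^2}h\,d\mu .\qquad\square
$$

### A.2 Dissipation Identity (Proof of Lemma 3)

Let $d\pi:=e^{-U/\tau}d\mathbf x$. The form $\mathcal E(u,v):=\tau\int\nabla u\cdot\nabla v\,d\pi$ on $H^1$ is a Dirichlet form on $L^2(\pi)$ that vanishes on constants. Its self-adjoint semigroup $P_t$ therefore preserves constant upper and lower bounds [6, Sections 1.3–1.4].

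Define $h_t:=P_t(\rho_0e^{U/\tau})$, which is admissible with bounds independent of $t$. By the spectral theorem, $t\mapsto h_t$ is continuous in $L^2$ on $[0,\infty)$ and continuously differentiable on $(0,\infty)$. Moreover, for $t>0$ we have $h_t\in H^1$ and

$$
\int v\,\partial_th_t\,d\pi=-\mathcal E(h_t,v)\qquad(v\in H^1). \tag{9}
$$

Put $\tilde\rho_t:=h_te^{-U/\tau}$, so that $F(\tilde\rho_t)=\frac\tau M\int h_t\log h_t\,d\pi$. Taking $v=1+\log h_t$ in (9) proves the lemma with $\tilde\rho_t$ in place of $\rho_t$.

It remains to show that $\tilde\rho_t=\rho_t$. Such identifications are known for general domains [4], and on the cube there is a direct argument. Let $\mathbf b$ be the drift in (3). Let $\psi$ be a finite linear combination of the functions $\prod_i\cos(k_i\pi x_i)$ with integers $k_i\ge0$. Fix $t>0$, and let $\psi_s:=e^{(t-s)\tau\nabla^2}\psi$ be its backward heat flow on $[0,t]$. Both $\nu=\rho$ and $\nu=\tilde\rho$ satisfy

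$$
\int\psi\,d\nu_t=\int\psi_0\,d\rho_0+\int_0^t\!\!\int\mathbf b\cdot\nabla\psi_s\,d\nu_s\,ds . \tag{10}
$$

For $\rho$ this is Itô's formula; the reflection term vanishes because $\partial_i\psi_s=0$ when $x_i\in\{0,1\}$. For $\tilde\rho$, which lies in $H^1$ because $U$ is Lipschitz, (9) and integration by parts give

$$
\frac d{ds}\int\psi_s\tilde\rho_s\,d\mathbf x=\tau\int\nabla\psi_s\cdot\big(\nabla\tilde\rho_s-e^{-U/\tau}\nabla h_s\big)\,d\mathbf x=-\int\nabla\psi_s\cdot\nabla U\,\tilde\rho_s\,d\mathbf x ,
$$

and $\mathbf b=-\nabla U$ almost everywhere.

The functions $\psi$ are dense in $C(\mathcal X^M)$. They are even and $2$-periodic in each coordinate, so Gaussian convolution gives $\|\nabla\psi_s\|_\infty\le C(t-s)^{-1/2}\sup_{\mathcal X^M}|\psi|$. Subtracting the two instances of (10), we find that $\delta(t):=\|\rho_t-\tilde\rho_t\|_{\mathrm{TV}}$ satisfies

$$
\delta(t)\le C'\int_0^t(t-s)^{-1/2}\,\delta(s)\,ds .
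$$

Since $\delta$ is bounded, it vanishes on $[0,t_0]$ whenever $2C'\sqrt{t_0}<1$. Repeating this on successive intervals of length $t_0$ gives $\delta\equiv0$. □

## B Comparison of Constants

This appendix is not used in the proof of Theorem 1.

**Initialization.** In [14, Theorem 3], $\Delta_0$ is the initial free energy per particle minus the minimum of the mean-field free energy. The normalizing constant of the Gaussian prior cancels in this difference, leaving

$$
\Delta_0=F(\rho_0)-\inf_\nu\Big\{-\frac1\beta\log\int e^{-\beta\phi}\,d\nu+\int\Big(\frac\lambda2\|y\|^2+\tau\log\nu\Big)d\nu\Big\},
$$

where $\nu$ ranges over probability densities on $\mathcal X$. Take $\nu$ uniform on the cube $Q$ from Proposition 1. By (7), the expression in braces is at most $\phi^\star+2\varepsilon r^\star+\lambda n/2+n\tau\log(1/\varepsilon)\le\phi^\star+B$. Hence $\Delta\le\Delta_0$.

**Bias.** The bias obtained in [14, Appendix C.5] is $O(n\tau\log(1/\tau))$ plus $\lambda\sup_{y\in\mathcal X}\|y\|^2/2=\lambda n/2$, which is written there as $O(\lambda)$. This matches $B$.

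**Rate.** For $\beta=1$, the rate certified in [14, Lemma 6 and Appendix C.4.8] is below $\kappa':=(2\lambda/\tau)\exp(-2e^{\bar r}/\tau)$. If $\lambda n/2\ge\bar r$, then $\mathrm{Gap}_T\le\bar r\le B$ at all times, and no rate is needed. Otherwise $s:=2e^{\bar r}-D\ge e^{\bar r}+1-\bar r\ge2+\bar r^2/2$, so $s^2\ge2\bar r>\lambda$. For $\lambda>0$ this gives

$$
\frac{\kappa}{\kappa'}=\frac{2\tau^2}{\lambda}\,e^{s/\tau}\ge\frac{s^2}{\lambda}>1 .
$$
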